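# Distances from Laplace transformed hitting times at the noise threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a latent geometry usually contains many edges which ignore that geometry. The Laplace transformed hitting time (LTHT) is known to recover latent distances on spatial graphs of polynomial degree, but the guarantee allows only $o(1)$ spurious edges per vertex.

We determine, up to a constant factor, how much sparsity and noise can be tolerated. Suppose each vertex has about $k$ geometric neighbors and every other edge is inserted with probability $q$. If $k(1-q)$ exceeds a large multiple of $\log n$, a normalized LTHT of a reweighted walk recovers all pairwise distances to any prescribed accuracy. This permits logarithmic degree and $q\to1$. If $k(1-q)$ is below a small multiple of $\log n$, no estimator succeeds. The proof rests on a Varadhan formula for graphs which holds for single-vertex targets throughout the diffusive range of the Laplace parameter.

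## 1 Introduction

A similarity measure on a network should reflect the latent distances between vertices, and it should survive edges which carry no information about them. Shortest paths fail the second test and expected hitting times fail the first. Hashimoto, Sun and Jaakkola [9] proposed the LTHT as a measure which passes both.

Their main consistency result [9, Theorem 4.5] concerns a directed graph on $n$ points in $\mathbb R^d$ with connection radius of order $g$. It recovers the distance of a fixed pair whose geodesic avoids the boundary, using the hitting time of a neighborhood of the target. It assumes $ng^{d+2}\gg\log n$, and it uses estimators from [8] whose consistency was proved there under a conjecture. When edges are inserted with probability $q$, consistency is obtained for $q=o(g^2/n)$ [9, Theorem S8.4]. For $q=o(g^{d/2})$ there is only a local test of proximity [9, Theorem 4.9].

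We show that sparsity and noise enter through the single quantity $ng^d(1-q)$. We use two tools. The first denoises every row of the adjacency matrix, which yields a reversible walk weighted by common neighbors (Theorem 4.1). The second is a deterministic Varadhan formula for such walks (Theorem 4.2). They lead to three main results.

First, the normalized LTHT of this walk is accurate for all pairs at once when $ng^d(1-q)\ge K\log n$ (Theorem 4.4). The targets are single vertices and the domain may be nonconvex. Second, an unknown smooth connection radius can be estimated under the same condition when $d\ge2$ (Theorem 4.3), so that Euclidean lengths are recovered with no conjecture. Third, every estimator fails when $ng^d(1-q)\le c\log n$ (Theorem 3.1).

**Walk-based metrics:** Recovering distance from the logarithm of a resolvent goes back to Varadhan [19]. The graph versions in [9] and [10] pass to a diffusion limit first and apply the continuum formula afterwards. We estimate the graph resolvent directly. Shortest paths give consistent estimates, with rates, for compactly supported kernels [1], where long edges are identified as a limitation.

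**Noisy geometric graphs:** For undirected fixed-radius graphs with random insertions, filtering by the Jaccard index recovers the noise-free shortest path metric within a factor 2 [17]. Filtering by cliques gives a factor 3 and tolerates much larger, though still small, $q$ [12]. These results allow more general latent spaces than ours, but they do not give consistency. For uniform points on a circle and a two-level kernel, Mao, Wein and Zhang [14] locate the threshold for mean-square recovery of the geometric edges up to a logarithmic factor, assuming bandwidth at least $\log^3n$ and edge density at most $1/2$. We treat all pairs, in any dimension, with unknown density, radius and noise levels.

**Borrowed techniques:** The denoiser combines exhaustive sampling [2], Maurey's empirical method [18], and selection from a net [21]. The Varadhan formula uses the arguments of Nash [16], Davies [4] and Moser [15]. Its lower bound follows the energy approach of Hino and Ramírez [11], with a discrete-to-continuum step as in [7]. Estimating the radius by summing local gradient estimates along a path is an idea of von Luxburg and Alamgir [20].

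## 2 Random walks on noisy spatial graphs

### 2.1 Definition of the model

Let $D\subset\mathbb R^d$ be the closure of a bounded connected open set with $C^1$ boundary. Let $x_1,\dots,x_n$ be i.i.d. from a continuous density $p>0$ on $D$. Let $h:[0,\infty)\to[0,1]$ be piecewise continuous and vanish on $(1,\infty)$, with

$$h_0=\int_{\mathbb R^d} h(|z|)\,dz>0,\qquad \sigma^2=h_0^{-1}\int_{\mathbb R^d} z_1^2h(|z|)\,dz.$$

The radii $\varepsilon_i$ are functions of the sample. We assume $\max_i|\varepsilon_i/g-\bar\varepsilon(x_i)|\to0$ in probability, where $g=g_n\to0$ and $\bar\varepsilon$ is continuous with $\min_D\bar\varepsilon=1$. Put $h_{ij}=h(|x_i-x_j|/\varepsilon_i)$ for $i\neq j$.

**Definition 2.1** (Noisy spatial graph [9]). *Given the sample, the entries $A_{ij}$, $i\ne j$, of the adjacency matrix are independent Bernoulli variables with means $q_j+(1-q_j)h_{ij}$. The noise levels $q_j$ are deterministic and may depend on $n$. By convention $A_{ii}=h_{ii}=1$.*

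Let $k=ng^d$, and let $r>0$ be a lower bound on all $r_j=1-q_j$. For continuous $a:D\to[1,\infty)$ define

$$\rho_a(x,y)=\inf\int \frac{a}{\bar\varepsilon}\,ds,$$

where the infimum is over interior paths from $x$ to $y$, and extend $\rho_a$ to $D$ by continuity. Our target is the geodesic distance $d_D=\rho_{\bar\varepsilon}$. It equals $|x-y|$ for the pairs covered by [9, Theorem 4.5]. As $\partial D$ is $C^1$, the ratio $d_D(x,y)/|x-y|$ is bounded and tends to 1 uniformly as $|x-y|\to0$.

Constants $c,C$ depend only on $D,p,\bar\varepsilon,h,a$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to 1.

### 2.2 Regular weights and their walk

In the absence of noise, vertices at $x$ and $y$ have about $k\Phi(x,y)$ common out-neighbors, where

$$\Phi(x,y)=g^{-d}\int_D h\Big(\frac{|z-x|}{g\bar\varepsilon(x)}\Big)h\Big(\frac{|z-y|}{g\bar\varepsilon(y)}\Big)p(z)\,dz.$$

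Put $R_*=3\max\bar\varepsilon$.

**Definition 2.2** (Regular weights). *A set $I\subset[n]$ is $\zeta$-equidistributed if every cube $Q$ of the grid $\zeta g\mathbb Z^d$ satisfies*

$$\Big|\#\{i\in I:x_i\in Q\}-|I|\int_{Q\cap D}p\Big|\le\zeta n|Q|.$$

*A symmetric nonnegative matrix $W$ with zero diagonal is $\zeta$-regular if $[n]$ is $\zeta$-equidistributed, $|W_{ij}-\Phi(x_i,x_j)|\le\zeta$ for $i\ne j$, and $W_{ij}=0$ whenever $|x_i-x_j|>R_*g$.*

Given $W$ and numbers $a_i\ge1$, let $\pi_i=\sum_jW_{ij}$ and consider the walk

$$P_{ij}=\frac{W_{ij}}{a_i^2\pi_i}\quad(j\ne i),\qquad P_{ii}=1-a_i^{-2}.\tag{1}$$

The holding probabilities are those of [9, Theorem 4.1]. The jumps are different: they are reversible and require no density estimate.

## 3 Degeneracy below the threshold

When $kr$ is small, the noise erases every trace of the positions of many vertices.

**Theorem 3.1.** *There are $c_0,\delta_0>0$ with the following property. If $\varepsilon_i=g\bar\varepsilon(x_i)$, all $q_j=1-r$, and $kr\le c_0\log n$, then every estimator $\tilde d$ based on $A$ and the model parameters satisfies*

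$$\mathbb P\Big(\max_{i,j}|\tilde d(i,j)-d_D(x_i,x_j)|\le\delta_0\Big)\to0.$$

*Proof.* Generate $A$ by declaring each ordered pair *visible* independently with probability $r$. A visible pair is an edge with probability $h_{ij}$, and all other pairs are edges. Choose $\delta_0$ and balls $U_1,U_2\subset D$ so that, in the metric $d_D$, the diameter of $U_1$ is less than $\delta_0$ and the two balls are more than $3\delta_0$ apart.

Group the labels into couples $\{1,2\},\{3,4\},\dots$, with a singleton if $n$ is odd. Two groups *conflict* if their position sets are within $R_*g$ and some ordered pair between them is visible. A couple is *free* if it has no conflict and has one member in each of $U_1,U_2$.

Given the positions of a group, its conflicts are independent, each with probability at most $Cg^dr$. For small $c_0$, the number $N$ of free couples therefore satisfies $\mathbb EN\ge cne^{-Ckr}\ge cn^{3/4}$. Resample the positions of one group and the visibility of its pairs with earlier groups. This changes $N$ by at most one plus its old and new numbers of conflicts. The Efron–Stein inequality [3] gives $\operatorname{Var}N\le Cn(1+kr)^2$, so $N\to\infty$ in probability.

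Condition on the visible pairs and on the unordered position set of each group. The assignments of positions within couples are then independent fair coins. Under every assignment, each visible pair involving a free couple has $h_{ij}=0$. The coins of the free couples thus remain independent and fair given $A$.

W.h.p. some couple lies entirely in $U_1$. If $\tilde d$ has error at most $\delta_0$, comparing its distances from a member of that couple with $2\delta_0$ reveals all $N$ coins. Hence the success probability is at most $\mathbb E2^{-N}+o(1)$. □

## 4 The normalized LTHT

Let $T_j$ be the hitting time of vertex $j$ for the walk (1). Define

$$u(i,j)=\mathbb E_i[e^{-\beta T_j}],\qquad \bar u_j=\frac1n\sum_iu(i,j),\qquad \widehat d(i,j)=\frac{\sigma g}{\sqrt\beta}\Big(\log\frac{\bar u_j}{u(i,j)}\Big)_+.\tag{2}$$

Division by $\bar u_j$ removes the cost of finding one particular vertex after reaching its vicinity. This is why no target neighborhood is needed.

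### 4.1 Consistency

The argument has four steps: (1) we build regular weights from $A$; (2) we show that (2) recovers $\rho_a$ for any regular weights; (3) we estimate the local scale; (4) we combine these results.

**(1) Denoising the rows:** The variable $Z_{it}=1-(1-A_{it})/r_t$ has conditional mean $h_{it}$, but a single row of $Z$ is mostly noise. We use other rows to make a short list of candidates for it. Given index sets $I\subset T\subset[n]$, a constant $\eta\in(0,1)$, and $m=\lceil30\log n/(\eta^2r)\rceil$, proceed as follows. Vectors are indexed by $T$ and carry the Euclidean norm.

1. Put $\widehat r_t=|I|^{-1}\sum_{s\in I}(1-A_{st})$ and $\widehat Z_{it}=1-(1-A_{it})/\widehat r_t$.
2. For each $S\subset I$ of size $m$, let $\varphi_S(t)$ be $m^{-1}\sum_{s\in S}\widehat Z_{st}-\eta$, clipped to $[0,1]$.
3. Greedily select a maximal family $\mathcal F$ of these vectors whose pairwise squared distances exceed $\sqrt\eta\,k$.
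4. For $i\notin I$, let $\widehat h_i$ be a member of $\mathcal F$ nearest to the row $\widehat Z_i$.

Run this with $T=[n]$ and with $I$ equal to each half of $[n]$ in turn. Set $W_{ii}=0$ and

$$W_{ij}=\big(k^{-1}\langle\widehat h_i,\widehat h_j\rangle-\eta^{1/5}\big)_+\qquad(i\ne j).\tag{3}$$

**Theorem 4.1.** *For every $\zeta>0$ there are $\eta,K$ such that, if $kr\ge K\log n$, the weights (3) are $\zeta$-regular w.h.p.*

*Proof.* The list $\mathcal F$ approximates every true row and has polynomial size, so one noisy row suffices to select from it. The full proof is in Section S1. □

**(2) A Varadhan formula for regular weights:** This step involves no randomness.

**Theorem 4.2.** *Fix a continuous $a:D\to[1,\infty)$. For every $\delta>0$ there is $\zeta>0$ with the following property. If $W$ is $\zeta$-regular, $a_i\ge1$, $\max_i|a_i-a(x_i)|\le\zeta$, and $g^2/\zeta\le\beta\le\zeta$, then*

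$$\max_{i,j}|\widehat d(i,j)-\rho_a(x_i,x_j)|<\delta.$$

*Proof.* The ratio $u(i,j)/\bar u_j$ is comparable to a resolvent kernel. Exponential weights bound this kernel above, and an energy estimate for its logarithm bounds it below. The full proof is in Section S2. □

**(3) Estimating the local scale:** A varying radius makes the graph slightly asymmetric. The asymmetry can be measured under the following smoothness condition.

(S) We have $d\ge2$ and $\varepsilon_i=g\bar\varepsilon(x_i)$, the function $\bar\varepsilon$ is $C^2$ near $D$, and $h$ has bounded variation.

**Theorem 4.3.** *Assume (S). For every $\zeta>0$ there is $K$ such that, if $kr\ge K\log n$, one can compute from $A$ numbers $\widehat\varepsilon_i\ge1$ with $\max_i|\widehat\varepsilon_i-\bar\varepsilon(x_i)|\le\zeta$ w.h.p.*

*Proof.* The net flow of edges through a small ball estimates $\nabla\log\bar\varepsilon$. The construction and full proof are in Section S3. □

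**(4) Proving consistency:** We can now state the main theorem.

**Theorem 4.4.** *For every $\delta>0$ there are $\zeta,\eta>0$ and $K<\infty$ such that, if*

$$ng^dr\ge K\log n\qquad\text{and}\qquad Kg^2\le\beta\le1/K,$$

*then the estimator (2) with weights (3) satisfies the following w.h.p.*

*(a) With $a_i=1$, we have $\max_{i,j}|\widehat d(i,j)-\rho_1(x_i,x_j)|<\delta$. Here $\rho_1=d_D$ if $\bar\varepsilon$ is constant.*

*(b) With any $a_i\ge1$ such that $\max_i|a_i-\bar\varepsilon(x_i)|\le\zeta$, we have*

$$\max_{i,j}|\widehat d(i,j)-d_D(x_i,x_j)|<\delta.$$

*(c) Under (S), numbers $a_i$ as in (b) can be computed from the graph.*

*Proof.* Choose $\zeta$ small enough for Theorem 4.2 with both $a=1$ and $a=\bar\varepsilon$. Its proof shows that every sufficiently small $\zeta$ works. Then choose $\eta$ and $K\ge1/\zeta$ by Theorem 4.1 and, under (S), by Theorem 4.3. Since Theorem 4.2 is deterministic, $W$ and the $a_i$ need not be independent. □

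The procedure uses $d,g,r,\sigma$ and tuning constants which may depend on the model. It does not otherwise use $p,\bar\varepsilon,h$ or the $q_j$. If $kr/\log n\to\infty$ and $g^2\ll\beta\ll1$, letting $\delta$ decrease slowly makes the maximal error tend to zero in probability. By Theorem 3.1, the order $\log n$ cannot be lowered.

### 4.2 Running time

Computing the weights takes time $n^{O(m)}$, and the remaining steps take polynomial time. The total is $n^{O(\log n)}$ when $r$ is bounded below, and it grows as $r\to0$. Low-degree lower bounds in one dimension [13] suggest that polynomial time is not generally possible at constant noise. For polynomially small noise it is.

**Theorem 4.5.** *If $\max_jq_j\le g^\alpha$ for a fixed $\alpha>0$, then Theorems 4.1, 4.3 and 4.4 hold with a constant $m$, and hence in polynomial time. Here $m$ and $K$ also depend on $\alpha$.*

*Proof.* See the end of Section S1. □

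This range already contains both noise ranges of [9] quoted in the introduction.

## 5 Conclusion

After reweighting and normalization, the LTHT recovers all latent distances of a noisy spatial graph once $k(1-q)$ is a sufficiently large multiple of $\log n$, and no method does so at a smaller order. We have not determined the sharp constant or the rate of convergence. We also do not know whether (S) can be weakened to continuity of $\bar\varepsilon$ in dimension $d\ge2$.

# Supplementary proofs

## S1 Denoising the graph

Write $h_i$ for the row $(h_{it})_t$.

**Lemma S1.1** (Sampling). *Let $I\subset[n]$ be deterministic with $|I|\ge n/5$, and fix $\zeta>0$. If $k\ge K\log n$ with $K$ large, then w.h.p. $I$ is $\zeta$-equidistributed and, for all $i,j$:*

1. *Row $i$ and column $i$ of $(h_{st})$ have at most $Ck$ nonzero entries, and $\sum_{t\in I}h_{it}^2\ge ck$.*
2. *$|k^{-1}\langle h_i,h_j\rangle-\Phi(x_i,x_j)|\le\zeta$.*
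3. *At least $c_\zeta k$ indices $s\in I$ satisfy $\|h_s-h_i\|^2\le\zeta k$, where $c_\zeta>0$ does not depend on $K$.*

*Proof.* At any fixed level $\zeta'$, Bernstein's inequality bounds the failure probability of a cube by $2\exp(-c\zeta'^{d+2}k)$, and $O(n)$ cubes meet $D$. So we may assume that $I$ and $[n]$ are equidistributed at level $\zeta$ and at a fixed, much finer level $\zeta'$.

The function $h(|z|)$ is Riemann integrable. Hence each sum in the statement differs from the corresponding integral by a multiple of $k$ which tends to zero with $\zeta'$, uniformly in the indices. This gives 1 and 2. The lower bound in 1 holds near $\partial D$ because $D$ is asymptotically a half-space at scale $g$.

For 3, translations and dilations are continuous in $L^2$. The integral corresponding to $\|h_s-h_i\|^2$ is therefore at most $\zeta k/2$ when $|x_s-x_i|\le c'_\zeta g$. There are at least $c_\zeta k$ such $s\in I$. □

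**Lemma S1.2** (Row recovery). *Let $I\subset T\subset[n]$ be deterministic with $|I|\ge n/5$. For small $\eta$ and $kr\ge K(\eta)\log n$, w.h.p. the procedure of Section 4.1 gives $\|\widehat h_i-h_i\|^2\le C\sqrt\eta\,k$ for all $i\notin I$, with rows restricted to $T$.*

*Proof.* Condition on a sample satisfying Lemma S1.1 with $\zeta=\eta$. The variables $Z_{it}-h_{it}$ are independent and centered. Their absolute values and variances are at most $1/r$.

**The noise levels:** The ratio $\widehat r_t/r_t=|I|^{-1}\sum_{s\in I}(1-Z_{st})$ has mean $1-O(g^d)$. By Bernstein's inequality, w.h.p. all these ratios are within $C\sqrt{\log n/(nr)}$ of their means. Since $\widehat Z_{it}-Z_{it}=(1-r_t/\widehat r_t)(1-Z_{it})$, we get

$$|\widehat Z_{it}-Z_{it}|\le\xi(1-Z_{it}),\qquad \xi=C(g^d+g^{d/2}K^{-1/2})\to0.\tag{4}$$

**All averages are accurate:** Let $Z_S$ and $h_S$ be the averages of the rows indexed by $S$. Call $t$ *bad* for $S$ if $|Z_S(t)-h_S(t)|>\eta/2$. These events are independent over $t$, each with probability at most $2e^{-mr\eta^2/10}\le2n^{-3}$. The probability that some $S$ has $m$ bad coordinates is at most $n^{2m}(2n^{-3})^m\to0$. For large $K$ we have $m\le\min(\eta,c_\eta)k$, so w.h.p.

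$$\text{every }S\text{ has at most }\eta k\text{ bad coordinates.}\tag{5}$$

At any other coordinate, (4) gives $(h_S(t)-2\eta)_+\le\varphi_S(t)\le h_S(t)$, so the squared error is at most $2\eta h_S(t)$. Therefore

$$\|\varphi_S-h_S\|^2\le C\eta k,\qquad \|\varphi_S\|^2\le\|\varphi_S\|_1\le Ck.\tag{6}$$

**The list is short:** The average of $N=\lceil1/\eta\rceil$ rows $h_s$, drawn independently and uniformly from $S$, has expected squared distance at most $Ck/N$ from $h_S$. By (6), each $\varphi_S$ is then within squared distance $C\eta k$ of one of at most $n^N$ vectors. For small $\eta$, two members of $\mathcal F$ cannot share such a vector. Hence $|\mathcal F|\le n^N$.

**The list is complete:** For each $i$, part 3 of Lemma S1.1 supplies an $S$ with $\|h_S-h_i\|^2\le\eta k$. By (6) and maximality, some $\varphi^*\in\mathcal F$ has $\|\varphi^*-h_i\|^2\le C\sqrt\eta\,k$.

**Selection:** For $i\notin I$, the row $Z_i$ is independent of $\mathcal F$. For $\varphi\in\mathcal F$, (6) and Bernstein's inequality give

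$$\mathbb P\big(|\langle Z_i-h_i,\varphi\rangle|>\eta k\big)\le2e^{-c\eta^2kr}.$$

For large $K$ we may take a union bound over the $n^{N+1}$ choices of $i$ and $\varphi$. Then $\langle1-Z_i,\varphi\rangle\le Ck$, and (4) gives $|\langle\widehat Z_i-h_i,\varphi\rangle|\le2\eta k$. Finally, the definition of $\widehat h_i$ yields

$$\|\widehat h_i-h_i\|^2\le\|\varphi^*-h_i\|^2+2\langle\widehat Z_i-h_i,\widehat h_i-\varphi^*\rangle\le C\sqrt\eta\,k.\qquad\square$$

*Proof of Theorem 4.1.* For small $\eta$, Lemma S1.2 gives

$$|\langle\widehat h_i,\widehat h_j\rangle-\langle h_i,h_j\rangle|\le C\eta^{1/4}k\le\eta^{1/5}k.$$

If $|x_i-x_j|>R_*g$, then $\langle h_i,h_j\rangle=0$ and so $W_{ij}=0$. The other requirements follow from Lemma S1.1. □

*Proof of Theorem 4.5.* The lower bound on $m$ was used only for (5), so we prove (5) for a large constant $m$. Fix $S$. At most $Cmk$ coordinates have $h_S(t)>0$. Each is bad with probability at most $2e^{-m\eta^2/20}$, since eventually all $r_t\ge1/2$.

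If $h_S(t)=0$, then $-o(1)\le Z_{st}\le A_{st}$ for $s\in S$. Such a coordinate is bad only if it receives at least $\eta m/2$ noise edges from $S$. This has probability at most $2^mg^{\alpha\eta m/2}\le2^mg^{d+1}$.

The expected number of bad coordinates is thus at most $Cmke^{-m\eta^2/20}+2^mgk\le\eta k/2$. By Chernoff's bound, the number exceeds $\eta k$ with probability at most $e^{-\eta k/6}$. For large $K$ this is $o(n^{-m})$, which proves (5). □

## S2 The Varadhan formula

To prove Theorem 4.2, it suffices to consider a sequence of instances with $\zeta\to0$, and vertices with $x_i\to x$ and $x_j\to y$, and to show that $\widehat d(i,j)\to\rho_a(x,y)$ along a subsequence. All limits in this section refer to such a sequence. Put

$$\gamma=e^\beta-1,\qquad \widehat\gamma=\gamma/g^2,\qquad L=\sqrt\gamma/(\sigma g).$$

Then $L\to\infty$ and $gL\to0$. Equidistribution forces $k\to\infty$, so the zero diagonal of $W$ is negligible in row sums.

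### S2.1 Reduction to a resolvent

We have $\Phi\le C$ and $\Phi(z,z)\ge c$. By $L^2$ continuity of translations and dilations, there is $c_1\in(0,1/2)$ such that $W_{ll'}\ge c$ whenever $l\ne l'$ and $|x_l-x_{l'}|\le4c_1g$. A ball of radius $R\in[c_1g,1]$ centered in $D$ contains $\asymp nR^d$ vertices. Hence $\pi_l\asymp k$ and the walk is irreducible.

Let $\kappa=h(|\cdot|)*h(|\cdot|)$, which is continuous and radial, and put $\kappa_z(w)=p(z)\bar\varepsilon(z)^d\kappa(w/\bar\varepsilon(z))$. Uniformly for $z$ at distance at least $R_*g$ from $\partial D$, we have $\Phi(z,z')=\kappa_z((z'-z)/g)+o(1)$. Variances add under convolution, so $\int w_1^2\kappa_z=2\sigma^2\bar\varepsilon(z)^2\int\kappa_z$. For vertices at such positions, Riemann sums give

$$\pi_l=(1+o(1))\,kp(x_l)\int\kappa_{x_l},\qquad \sum_{l'}\frac{W_{ll'}}{\pi_l}(x_{l'}-x_l)^{\otimes2}=2\sigma^2g^2\bar\varepsilon(x_l)^2\mathrm{Id}+o(g^2).\tag{7}$$

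Put $\nu_l=a_l^2\pi_l$, $M=\sum_l\nu_l\asymp nk$, and $\mu_l=\nu_l/M\asymp1/n$. In this section, norms, inner products and densities refer to $\mu$. The operator $\mathcal L=\mathrm{Id}-P$ is self-adjoint, with Dirichlet form

$$\mathcal E(f)=\frac1{2M}\sum_{l,l'}W_{ll'}(f_l-f_{l'})^2.$$

Write $\mathcal E_B$ for the sum restricted to vertices in $B$, and $f_B$ for the $\mu$-mean of $f$ on $B$. Define

$$H_t=e^{-t\mathcal L/g^2},\qquad G=\gamma(\gamma+\mathcal L)^{-1}=\widehat\gamma\int_0^\infty e^{-\widehat\gamma t}H_t\,dt.$$

The kernel $\Gamma(i,j)=G_{ij}/\mu_j$ is positive and symmetric, and $\sum_i\mu_i\Gamma(i,j)=1$. Both $u(\cdot,j)$ and $\Gamma(\cdot,j)$ solve $(\gamma+\mathcal L)f=0$ away from $j$, so they are proportional by the maximum principle. Therefore

$$u(i,j)/\bar u_j\asymp\Gamma(i,j).\tag{8}$$

Let $F_i(l)=W_{il}/(\pi_i\mu_l)$ be the density of the first jump from $i$. It is at most $Cg^{-d}$ and is supported within $R_*g$ of $x_i$. The resolvent equation gives $(1+\gamma a_i^2)\Gamma(i,j)\ge\langle F_i,\Gamma(\cdot,j)\rangle$, with equality for $i\ne j$. Applying this in both variables yields

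$$\Gamma(i,j)\ge\tfrac12\langle F_i,GF_j\rangle,\qquad\text{and}\qquad\Gamma(i,j)\le\langle F_i,GF_j\rangle\ \text{ if }|x_i-x_j|>R_*g.\tag{9}$$

### S2.2 Rough estimates

**Lemma S2.1** (Poincaré inequality). *There is $R_0>0$ such that, for $B=B(z,R)$ with $z\in D$ and $g\le R\le R_0$,*

$$\sum_{x_l\in B}\mu_l(f_l-f_B)^2\le C(R/g)^2\,\mathcal E_{B(z,CR)}(f).$$

*Proof.* For $w\in D$, let $\bar f(w)$ be the unweighted mean of $f$ on $B(w,c_1g)$. Let $e(w)=k^{-2}\sum(f_l-f_{l'})^2$, summed over pairs in $B(w,2c_1g)$. By Jensen's inequality, the variance of $f$ on $B(w,c_1g)$ is at most $Ce(w)$, and so is $|\bar f(w)-\bar f(w')|^2$ for $|w-w'|\le c_1g$.

By flattening the boundary, choose a set $O$ with $D\cap B(z,2R)\subset O\subset D\cap B(z,CR)$ which is a uniformly bi-Lipschitz image of a convex set. Join two independent uniform points of the convex set by a segment. Divide it into $N\le CR/g$ equal pieces whose images have length at most $c_1g$. Each division point has density at most $2^d$ times the uniform density. Cauchy–Schwarz along the segment therefore gives, for some number $b$,

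$$\int_O|\bar f-b|^2\le C(R/g)^2\int_Oe.$$

Each vertex of $B$ belongs to $B(w,c_1g)$ for a set of $w\in O$ of volume at least $cg^d$. Thus $\sum_{x_l\in B}\mu_l(f_l-b)^2\le C\int_O(e+|\bar f-b|^2)$. Finally, $\int_Oe\le C\mathcal E_{B(z,CR)}(f)$ after enlarging $C$, because $g^d/k^2\asymp1/M$. □

Summing the lemma over a cover by balls of bounded overlap gives

$$\|f\|^2\le C(R/g)^2\mathcal E(f)+CR^{-d}\|f\|_1^2\qquad(g\le R\le R_0).\tag{10}$$

For fixed $\Lambda\ge1$, let $\partial_\Lambda$ be the set of vertices within $\Lambda g$ of $\partial D$. It carries at most a fraction $C\Lambda g/R$ of the mass of a ball of radius $R$. The same summation, with $R/g$ a large constant, gives for every $\theta>0$

$$\sum_{l\in\partial_\Lambda}\mu_lf_l^2\le\theta\|f\|^2+C_{\Lambda,\theta}\,\mathcal E(f).\tag{11}$$

For a function $\psi$ on the vertices, put $V_l=\nu_l^{-1}\sum_{l'}W_{ll'}(\cosh(\psi_l-\psi_{l'})-1)$. Symmetry of $W$ and $2f_lf_{l'}\le f_l^2+f_{l'}^2$ give

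$$\langle e^\psi f,\mathcal Le^{-\psi}f\rangle\ge\mathcal E(f)-\langle Vf,f\rangle.$$

Differentiating $\|e^\psi H_tf\|^2$ in $t$, we obtain

$$\Big(\langle Vf,f\rangle\le\mathcal E(f)+\lambda g^2\|f\|^2\text{ for all }f\Big)\ \Longrightarrow\ \|e^\psi H_tf\|\le e^{\lambda t}\|e^\psi f\|.\tag{12}$$

If $\psi$ is $\ell$-Lipschitz in position and $\ell\le1/g$, we may take $\lambda=C\ell^2$.

**Lemma S2.2** (Heat kernel). *For $0\le t\le1$ and $\tau=\max(t,g^2)$, every vertex $i$ satisfies*

$$\|e^{|\cdot-x_i|/\sqrt\tau}H_tF_i\|\le C\tau^{-d/4}.$$

*Proof.* Let $E(t)=\|H_tF_i\|^2$. Then $E(0)\le Cg^{-d}$, $E'=-2g^{-2}\mathcal E(H_tF_i)$ and $\|H_tF_i\|_1=1$. While $E$ exceeds a large constant, apply (10) with $R=C'E^{-1/d}$ and $C'$ large. This gives $E'\le-cE^{1+2/d}$. Hence $E(t)\le Ct^{-d/2}$ for $t\le1$.

For $t\le4g^2$ the lemma follows directly from (12). For larger $t$, put $N(\ell,t)=\|e^{\ell|\cdot-x_i|}H_tF_i\|$. Cauchy–Schwarz and (12) give

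$$N(t^{-1/2},t)^2\le N(0,t)\,N(2t^{-1/2},t)\le Ct^{-d/4}N(2t^{-1/2},t/4).$$

Thus $Y(t)=t^{d/4}N(t^{-1/2},t)$ satisfies $Y(t)^2\le CY(t/4)$. It is bounded on $[g^2,4g^2]$, and hence on $[g^2,1]$. □

### S2.3 Upper bound on the resolvent

**Lemma S2.3.** *If $x\ne y$, then $\log\Gamma(i,j)\le-L\rho_a(x,y)+o(L)$.*

*Proof.* Fix $\theta\in(0,1/4)$ and a large $\Lambda$. Extend $\rho_a(x,\cdot)$ to a $C$-Lipschitz function on $\mathbb R^d$, mollify it at radius $\Lambda g$, and multiply by $(1-\theta)L$. Call the result $\psi$. Everywhere $|\nabla\psi|\le CL$ and $|\nabla^2\psi|\le CL/(\Lambda g)$. Outside $\partial_\Lambda$ we also have $|\nabla\psi|\le(1-\theta+o(1))La/\bar\varepsilon$.

Since $gL\to0$, Taylor expansion and (7) give

$$V_l\le\big((1-\theta)^2+C/\Lambda+o(1)\big)\gamma\le(1-3\theta/2)\gamma\qquad(l\notin\partial_\Lambda).$$

On $\partial_\Lambda$ we have $V_l\le C\gamma$. By (11) and $\gamma\to0$, this layer contributes at most $\theta\gamma\|f\|^2/2+\mathcal E(f)$ to $\langle Vf,f\rangle$. So (12) holds with $\lambda=(1-\theta)\widehat\gamma$.

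Let $t_1=(C_1L)^{-2}$, with $C_1$ so large that $\psi$ is $C_1L$-Lipschitz and $C_1|x-y|\ge3\rho_a(x,y)$. Eventually $g^2\le t_1\le1$. For $t\ge2t_1$, Lemma S2.2 and (12) give

$$\langle F_j,H_tF_i\rangle\le\|e^{-\psi}H_{t_1}F_j\|\;\|e^\psi H_{t-2t_1}H_{t_1}F_i\|\le CL^de^{\psi_i-\psi_j}e^{(1-\theta)\widehat\gamma t}.$$

For $t\le2t_1$, put $\tau=\max(t/2,g^2)\le t_1$. Lemma S2.2 and the triangle inequality give

$$\langle H_{t/2}F_j,H_{t/2}F_i\rangle\le C\tau^{-d/2}e^{-|x_i-x_j|/\sqrt\tau}\le C_{x,y}\,e^{-L\rho_a(x,y)}.$$

Integrate both bounds against $\widehat\gamma e^{-\widehat\gamma t}dt$ and use (9). Since $\psi_j-\psi_i=(1-\theta)L\rho_a(x,y)+o(L)$ and $\theta$ is arbitrary, the lemma follows. □

### S2.4 Lower bound on the resolvent

**Lemma S2.4.** *Along a subsequence, $\log\Gamma(i,j)\ge-L\rho_a(x,y)-o(L)$.*

*Proof.* Put $U=GF_j>0$ and $v=-\log U$.

**The energy of $v$:** Since $(\gamma+\mathcal L)U\ge0$, we have $\sum_{l'}W_{ll'}(U_{l'}/U_l-1)\le\gamma\nu_l$. For $b,b'\ge0$, $t>0$ and $\theta\in(0,1)$,

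$$b^2(t-1)+b'^2(t^{-1}-1)\ge(1-\theta)\min(b,b')^2\log^2t-(1+\theta^{-1})(b-b')^2.$$

To check this, assume $t\ge1$ by symmetry and use $t+t^{-1}-2\ge\log^2t$. This settles the case $b\ge b'$. If $b<b'$, the bound $1-t^{-1}\le\min(1,\log t)$ shows that the left side is at least $b^2\log^2t-2b(b'-b)\log t-(b'-b)^2$, which suffices.

Let $\phi\ge0$ equal 1 on a ball $B$. Multiplying the inequality for $U$ by $\phi_l^2$, summing and symmetrizing gives

$$(1-\theta)\mathcal E_B(v)\le\gamma\|\phi\|^2+(1+\theta^{-1})\mathcal E(\phi).\tag{13}$$

Take $\phi$ to be a Lipschitz cutoff at scale $1/L$ and apply Lemma S2.1. For fixed $\Lambda\ge1$ and any ball $B$ of radius $\Lambda/L$ centered in $D$, we get

$$\sum_{x_l\in B}\mu_l(v_l-v_B)^2\le C_\Lambda L^{-d}.\tag{14}$$

**From vertices to local averages:** Let $t_2=1/\widehat\gamma\asymp L^{-2}$. Consider the density $H_{t_2}F_i$, centered at $x_i$, and the density $t_2^{-1}\int_{t_2}^{2t_2}H_tF_j\,dt$, centered at $x_j$. By Lemma S2.2 and Cauchy–Schwarz, there is a constant $\Lambda$ such that each has mass at least $1/2$ within $\Lambda/L$ of its center. Let $\tilde F_i$ and $\tilde F_j$ be these densities conditioned on those balls. Their norms are at most $CL^{d/2}$.

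Put $\bar v(z)=v_{B(z,\Lambda/L)}$. By (14), $|\langle\tilde F_i,v\rangle-\bar v(x_i)|\le C$, and likewise for $j$. Since $G\ge e^{-1}H_{t_2}G$ entrywise, (9) and Jensen's inequality give

$$\log\Gamma(i,j)\ge\log\langle\tilde F_i,U\rangle-C\ge-\bar v(x_i)-C.$$

Also $U\ge e^{-2}\tilde F_j/2$. Since $\langle\tilde F_j,\log\tilde F_j\rangle\ge0$, this implies $\langle\tilde F_j,v\rangle\le C$, and hence $\bar v(x_j)\le C$. Therefore

$$\log\Gamma(i,j)\ge-\big(\bar v(x_i)-\bar v(x_j)\big)-C.\tag{15}$$

**Compactness:** Applying (14) along a chain of overlapping balls gives $|\bar v(z)-\bar v(z')|\le C(1+L|z-z'|)$. Along a subsequence, $(\bar v-\bar v(x_j))/L$ thus converges uniformly to a Lipschitz function $v_\infty$ on $D$. Summing (14) over a cover shows that $\tilde v=(v-\bar v(x_j))/L$ satisfies $\|\tilde v-v_\infty\|\to0$. By (15), it remains to prove

$$|\nabla v_\infty|\le a/\bar\varepsilon\quad\text{almost everywhere},\tag{16}$$

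since this gives $v_\infty(x)-v_\infty(y)\le\rho_a(x,y)$.

**The sharp constant:** Fix a small $\theta$, an interior point $z$, and a ball $B$ centered at $z$ whose radius is fixed and small in terms of $\theta$ and $z$. Apply (13) with a Lipschitz cutoff $\phi\le1$ supported in $(1+\theta)B$. Here $\mathcal E(\phi)=O(g^2)=o(\gamma)$ and $\gamma/L^2=\sigma^2g^2$. By (7),

$$\limsup\frac{2M\mathcal E_B(\tilde v)}{n^2g^{d+2}}\le(1+C\theta)\,2\sigma^2a(z)^2p(z)^2|B|\int\kappa_z.\tag{17}$$

For a matching lower bound, let $f$ be the function on $B'=(1-\theta)B$ which equals the unweighted mean of $\tilde v$ on each grid cube. Then $f\to v_\infty$ in $L^2(B')$. Put $J=(\kappa_z-\theta)_+$. If $x_l,x_{l'}\in B$ lie in distinct cubes, then eventually $W_{ll'}\ge J((w-w')/g)$ for all $w,w'$ in those cubes. Each cube $Q\subset B$ contains at least $(1-\theta)np(z)|Q|$ vertices. Jensen's inequality on each pair of cubes gives

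$$2M\mathcal E_B(\tilde v)\ge(1-\theta)^2n^2p(z)^2\iint_{B'\times B'}J\Big(\frac{w-w'}g\Big)(f(w)-f(w'))^2\,dw\,dw'.$$

By convexity, the double integral does not increase if we mollify $f$ at a fixed radius and shrink $B'$ by that radius. The mollified functions converge in $C^2$. Expand them by Taylor's theorem, and then send the mollification radius to zero. As $J$ is radial, we obtain

$$\liminf\frac{2M\mathcal E_B(\tilde v)}{n^2g^{d+2}}\ge(1-\theta)^2p(z)^2\Big(\int w_1^2J\Big)\int_{B'}|\nabla v_\infty|^2.\tag{18}$$

Compare (17) and (18). Shrink $B$ to a Lebesgue point $z$ of $|\nabla v_\infty|^2$, and then let $\theta\to0$. Since $\int w_1^2\kappa_z=2\sigma^2\bar\varepsilon(z)^2\int\kappa_z$, this proves (16). □

*Proof of Theorem 4.2.* By (8) and $\gamma/\beta\to1$, we have $\widehat d(i,j)=(1+o(1))L^{-1}(-\log\Gamma(i,j))_++o(1)$. Lemma S2.4 bounds its upper limit by $\rho_a(x,y)$ along a subsequence. Lemma S2.3 gives the matching lower limit if $x\ne y$, and $\widehat d\ge0$ gives it if $x=y$. □

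## S3 Estimating the local scale

Assume (S) and write $\rho=\rho_1$. We use small constants $s$ and $\tau\ll s$, chosen in that order, and then take $K$ large.

### S3.1 Construction

Split $[n]$ into halves $V'$ and $V''$. Let $\mathcal T$ consist of the positions and induced edges of $V'$.

**Preliminary distances:** The graph induced on $V'$ is a noisy spatial graph. Apply Theorems 4.1 and 4.2 to it with $a=1$ and $\beta=g$. W.h.p. this gives regular weights $W'$ and estimates $\widehat d'$ within $\tau$ of $\rho$. Let $\ell$ be $g$ times the hop distance in the graph $\{W'>0\}$. By the first paragraph of Section S2.1,

$$c|x_v-x_{v'}|\le\ell(v,v')\le C(|x_v-x_{v'}|+g).$$

Fix a large constant $\Lambda$, so that in particular $\Lambda\ell\ge\rho$. For $b,v\in V'$ put

$$\widehat\rho_b(v)=\min_{v'\in V'}\{\widehat d'(v',b)+\Lambda\ell(v',v)\}.$$

**Anchors:** Denoise all rows with $T=V'$, taking $I$ to be each half of $V'$ in turn and using the first list for rows in $V''$. For $i\in V''$, let the *anchor* $i^*\in V'$ be a vertex whose denoised row is nearest to that of $i$, with ties broken by index. By Lemmas S1.1 and S1.2, w.h.p. some row is at squared distance at most $C\sqrt\eta\,k$, while every vertex farther than $R_*g$ from $x_i$ has its row at squared distance at least $ck$. So w.h.p. $|x_i-x_{i^*}|\le R_*g$ for all $i\in V''$.

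For the analysis, replace any anchor violating this bound by the vertex of $V'$ nearest to $x_i$. W.h.p. this changes nothing. Given $\mathcal T$, the pairs $Y_i=(x_i,i^*)$, $i\in V''$, are i.i.d. Given also these pairs, the edges within $V''$ still have the independent laws of Definition 2.1.

Put $\widehat\rho_b(i)=\widehat\rho_b(i^*)$ for $i\in V''$. All vertices then satisfy

$$|\widehat\rho_b(i)-\rho(x_b,x_i)|\le2\tau,\qquad|\widehat\rho_b(i)-\widehat\rho_b(j)|\le C(|x_i-x_j|+g).\tag{19}$$

For $i,j\in V''$ let $\chi_{ij}=1\{\ell(i^*,j^*)\le\Lambda g\}$. It equals 1 when $h_{ij}>0$, and it vanishes when $|x_i-x_j|>Cg$.

**Local comparisons:** Build a net in $V'$ greedily, adding $v$ whenever $\widehat\rho_b(v)>s$ for every $b$ already chosen. The net has at most $Cs^{-d}$ points and is $2s$-dense in $D$ for $\rho$. Call a pair $(b,b')$ of net points a *link* if $\widehat\rho_b(b')\le6s$. Any two net points are joined by a chain of at most $C/s$ links.

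For each link, define

$$\phi_i=(1-\widehat\rho_b(i)/s)_+,\qquad f_i=\tfrac12\big(\widehat\rho_b(i)^2-\widehat\rho_{b'}(i)^2\big).$$

Let $\phi$ and $f$ be the functions on $D$ given by the same formulas with $\rho(x_b,\cdot)$ and $\rho(x_{b'},\cdot)$. Compute $\widehat Z$ as in step 1 of Section 4.1, with $I=V'$ and $T=[n]$. Summing over distinct $i,j\in V''$, put

$$S_0=\frac1{|V''|^2g^d}\sum\chi_{ij}\widehat Z_{ij}\phi_i\phi_j,\qquad S_1=\frac1{|V''|^2g^{d+2}}\sum\chi_{ij}\widehat Z_{ij}\phi_i\phi_j(f_i-f_j).$$

Our estimate of $\log\bar\varepsilon(x_{b'})-\log\bar\varepsilon(x_b)$ is

$$\Delta(b,b')=\frac{2S_1}{(d+2)\sigma^2S_0}.$$

### S3.2 Convergence of the edge flow

**Lemma S3.1.** *Fix $s,\theta>0$. If $\tau$ is small and $K$ is large, then w.h.p. every link satisfies*

$$\Big|S_0-h_0\int_Dp^2\phi^2\bar\varepsilon^d\Big|\le\theta,\qquad\Big|S_1-\frac{h_0\sigma^2}2\int_Dp^2\phi^2\,\nabla(\bar\varepsilon^{d+2})\cdot\nabla f\Big|\le\theta.$$

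*Proof.* Condition on an outcome of $\mathcal T$ with the properties above. There are boundedly many links, so we fix one. Constants in this proof may depend on $s$.

**The asymmetry of the kernel:** Let

$$\Xi(x,y)=h\Big(\frac{|x-y|}{g\bar\varepsilon(x)}\Big)-h\Big(\frac{|x-y|}{g\bar\varepsilon(y)}\Big).$$

Integrating over $y\in B(x,R_*g)$, we claim that

$$\int|\Xi(x,y)|\,dy\le Cg^{d+1},\qquad\Big|\int\Xi(x,y)\,dy\Big|\le Cg^{d+2}.\tag{20}$$

Since $h$ has bounded variation, it agrees almost everywhere with a mixture of the indicators $1_{[0,t]}$, $t\le1$, by a finite signed measure. For one such indicator, the set $\{y:|y-x|\le tg\bar\varepsilon(y)\}$ is star-shaped about $x$. Its radius in direction $e$ is

$$tg\bar\varepsilon(x)\big(1+tg\nabla\bar\varepsilon(x)\cdot e+O(g^2)\big).$$

This gives the first bound. It also gives the second, because the term linear in $e$ integrates to zero.

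**Fluctuations:** W.h.p. at most $Cnk$ pairs have $\chi_{ij}=1$, and by Chebyshev's inequality $\sum\chi_{ij}(1-Z_{ij})\le Cnk$. On these pairs $|f_i-f_j|\le Cg$ by (19). By (4) and $d\ge2$, replacing $\widehat Z$ with $Z$ changes $S_0$ and $S_1$ by at most $C\xi/g\le C(g+K^{-1/2})$.

Next replace $Z_{ij}$ with $h_{ij}$. Given the $Y_i$, the change in either sum is centered with variance at most $C/(nkrg^2)$. This tends to zero because $ng^2\ge k$. The factors $\chi_{ij}$ may now be dropped.

What remains of $S_1$ is a normalized U-statistic in the $Y_i$, with symmetric kernel $\frac12\Xi(x_i,x_j)\phi_i\phi_j(f_i-f_j)$. By (20) and the variance formula for U-statistics [6], its variance is at most

$$C\,\frac{n^3g^{2d+4}+n^2g^{d+3}}{n^4g^{2d+4}}=\frac Cn+\frac C{nkg}\to0.$$

Similarly, what remains of $S_0$ has variance at most $C/n$.

**Means:** We show that the means of these U-statistics approach the stated values as $\tau,g\to0$, uniformly in $\mathcal T$. By passing to subsequences, we may assume that $x_b$ and $x_{b'}$ converge, and take $\phi,f$ to be the functions at the limit points. The two integrals in the statement are continuous in these points, because $f$ varies continuously in supremum norm with bounded gradient. For $S_0$ the claim follows directly from (19).

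For $S_1$, put $\bar f(x)=\mathbb E[f_i\mid x_i=x,\mathcal T]$. Then $\bar f\to f$ uniformly, and $|\bar f(x)-\bar f(y)|\le Cg$ whenever $\Xi(x,y)\ne0$. Define

$$I_g(w,F)=\frac1{2g^{d+2}}\iint_{D\times D}w(x)\,\Xi(x,y)\,(F(x)-F(y)),\qquad I(w,F)=\frac{h_0\sigma^2}2\int_Dw\,\nabla(\bar\varepsilon^{d+2})\cdot\nabla F.$$

By (19) and (20), the mean is $I_g(p^2\phi^2,\bar f)+o(1)$. We must show that $I_g(w,\bar f)\to I(w,f)$ for $w=p^2\phi^2$. Both sides are bounded by $C\|w\|_{L^1}$, so it suffices to treat smooth $w$ with compact support in the interior of $D$.

For such $w$, antisymmetry of $\Xi$ gives

$$I_g(w,F)=\frac1{2g^{d+2}}\int F(x)\int\Xi(x,y)\,(w(x)+w(y))\,dy\,dx.$$

Writing $w(y)=w(x)+O(g)$ and using both parts of (20), we get $|I_g(w,F)|\le C_w\|F\|_\infty$. Integration by parts gives the same bound for $I(w,F)$. It therefore suffices to prove $I_g(w,F)\to I(w,F)$ for a fixed smooth $F$. Exchanging $x$ and $y$ in the second term of $\Xi$, and expanding by Taylor's theorem,

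$$\begin{aligned}I_g(w,F)&=\frac1{2g^{d+2}}\iint h\Big(\frac{|x-y|}{g\bar\varepsilon(x)}\Big)(w(x)+w(y))(F(x)-F(y))\\&\longrightarrow-\frac{h_0\sigma^2}2\int\bar\varepsilon^{d+2}\operatorname{div}(w\nabla F)=I(w,F).\qquad\square\end{aligned}$$

*Proof of Theorem 4.3.* For fixed $s$, Lemma S3.1 makes every $\Delta(b,b')$ as close as we wish to

$$\frac{\int_Dp^2\phi^2\bar\varepsilon^{d+2}\,\nabla\log\bar\varepsilon\cdot\nabla f}{\int_Dp^2\phi^2\bar\varepsilon^d}.\tag{21}$$

We evaluate this as $s\to0$, uniformly over links. For $x,y$ within $Cs$ of $x_b$, we have $\rho(x,y)=(1+o(1))|x-y|/\bar\varepsilon(x_b)$. On the support of $\phi$, the function $f$ is therefore an affine function with gradient $(x_{b'}-x_b)/\bar\varepsilon(x_b)^2$, plus a Lipschitz remainder $e$ with $\sup|e|=o(s^2)$.

We have $|\nabla\phi|\le C/s$, and the part of $\partial D$ in the support of $\phi$ has area $O(s^{d-1})$. The Gauss–Green formula [5] thus gives $\int_D\phi^2\nabla e=o(s^{d+1})$, whereas $\int_D\phi^2\asymp s^d$. Since $|\nabla f|\le Cs$ on the support of $\phi$, freezing $p$, $\bar\varepsilon$ and $\nabla\log\bar\varepsilon$ at $x_b$ changes (21) by $o(s)$. Hence (21) equals

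$$\nabla\log\bar\varepsilon(x_b)\cdot(x_{b'}-x_b)+o(s)=\log\bar\varepsilon(x_{b'})-\log\bar\varepsilon(x_b)+o(s).$$

Fix a root in the net. Assign to each net point the sum of $\Delta$ along a shortest chain of links from the root. Assign to each vertex $i$ the value $\vartheta_i$ of a net point $b$ minimizing $\widehat\rho_b(i)$. Chains have at most $C/s$ links. Choosing first $s$, then $\theta$, and then $\tau$ and $K$, we therefore make $\vartheta_i-\log\bar\varepsilon(x_i)$ constant in $i$ up to any prescribed error, w.h.p. Since $\min_i\bar\varepsilon(x_i)\to1$, the numbers

$$\widehat\varepsilon_i=\exp\big(\vartheta_i-\min_j\vartheta_j\big)$$

have the required accuracy. □
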